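# Fast Path Localization on Graphs: The Optimal Tradeoff between Time, Memory and SNR

Claude

*Autonomous unpublished manuscript*

**Abstract.** A *path-signal* marks the position of an agent that moves on an $n$-node graph for $T$ steps and is observed in Gaussian noise. Viterbi decoding localizes it in time $O(nT)$ when the degree is bounded, and graph coarsening has been proposed as a faster but less accurate alternative. We determine how fast localization can be. Let $\Delta$ be the maximum degree, let $\mu$ be the signal-to-noise ratio, and suppose $s=\mu^2/(2\log\Delta)>1$. On every graph and for every path, we reproduce the Viterbi estimate at almost all time points in time $\tilde O(n+T+Tn/m^{s-1})$. The algorithm reads $\tilde O(m)$ observations per time point, for any $m$ between roughly $n/T+n^{1/s}$ and $n$. We prove a matching unconditional lower bound on directed Ramanujan graphs. It holds even if arbitrary functions of each snapshot can be evaluated at unit cost per bit. Hence, up to factors $n^{o(1)}$, the optimal running time is $n+Tn^{\max(2-s,0)}$ and the optimal memory is $n/T+n^{1/s}$, while a fixed coarsening needs $n$ super-nodes. On undirected Ramanujan graphs the lower bounds hold with $\log(\Delta-1)$ in place of $\log\Delta$.

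## I. Introduction

Signals on large graphs are often reduced in dimension before they are processed. Nodes are sampled or merged, or a few transform coefficients are kept. For a signal that changes over time, the basic question is how much of each snapshot an inference task really needs.

Yang, Chen, Maddah-Ali, Grover, Kar and Kovačević [1] studied this question for *path-signals*. At each time one node has elevated mean, and these nodes form an unknown, possibly adversarial, path. The maximum likelihood estimate (MLE) is computed by Viterbi decoding [2], with $n$ states. Their multiscale decoder merges the nodes into super-nodes, keeps the largest observation in each, and decodes on the smaller graph. They bound its error and exhibit a tradeoff between accuracy and computation. This leaves open how good the tradeoff can be, whether accuracy has to be lost, and whether coarsening is the right reduction.

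In this paper we answer these questions for graphs of bounded degree. Call the observations at one time point a *frame*, and call the largest amount of data extracted from a single frame the *load*. Write $s=\mu^2/(2\log\Delta)>1$. Up to factors $n^{o(1)}$, the worst-case complexity of localization over graphs of degree $\Delta$, directed graphs included, is as follows.

| Resource | Necessary and sufficient |
|---|---|
| Running time | $n+T\,n^{\max(2-s,\,0)}$ |
| Load, or memory in one pass | $n/T+n^{1/s}$ |
| Running time at a feasible load $m\le n$ | $n+T+Tn/m^{s-1}$ |
| Load of a fixed coarsening | $n$ |

First, we give a decoder that attains the first three bounds on every graph and for every path. Its output agrees with the MLE at all but $o(T)$ time points, so asymptotically no accuracy is lost. Its time per step is sublinear in $n$ for every $s>1$, and polylogarithmic for $s\ge2$, apart from a one-time cost $\tilde O(n)$.

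Then, we prove that no algorithm does better. The algorithm may visit the frames in any order, any number of times, and compute any function of a frame. With polynomially fewer resources it is wrong at almost every time point, and it cannot even confine the agent to $n^{1-\epsilon}$ nodes. No complexity assumption is used.

Next, we evaluate the lower bound on Ramanujan graphs. In the directed case the exponents match exactly. In the undirected case a gap between $\log\Delta$ and $\log(\Delta-1)$ remains, which vanishes in ratio as the degree grows.

The statistical limits of finding a path from the full data are studied in [3]–[5]. On trees the threshold is $s=1$. The closest work on computation is the theory of sequential and list decoding [6]–[9], and its use in road tracking [10]. The number $s-1$ is the Pareto exponent of sequential decoding for orthogonal signals, and $s=2$ is the cutoff rate. We borrow from that theory the path metric, the idea of searching harder only when necessary, and the change of measure. Its converses apply to decoders that explore a code tree or trellis in a prescribed way. Here the cutoff rate is a barrier for all algorithms. The cap on our path metric is Page's CUSUM device [11].

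Memory and communication bounds for finding a *static* biased coordinate are due to Shamir [12] and Braverman et al. [14], the latter using an inequality of Jayram [13]. Lemma 4 is a variant of their arguments. Castro and Tánczos [15] study adaptive detection of a coordinate that jumps at random. To our knowledge, none of these works gives a tight complexity bound for tracking on a graph.

## II. System Model and Problem Formulation: Path-Signals and the Cost of Localization

Let $\mathcal G=(\mathcal V,\mathcal E)$ have $n$ nodes, with all in-degrees and out-degrees at most $\Delta\ge2$. An undirected edge counts as two arcs, and self-loops are allowed. A *path* is a sequence of nodes in which consecutive nodes are joined by an arc.

**Definition 1** (Path-signal [1]). For an unknown path $\mathbf p^*=(v_1^*,\dots,v_T^*)$, the observations are independent, with
$$y_t(v)\sim\mathcal N\big(\mu\,\mathbb 1\{v=v_t^*\},\,1\big).$$
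The vector $\mathbf y_t$ is *frame* $t$, and $v_t^*$ is the *true node*.

The graph and $\mu$ are known. We fix $\Delta$ and $\mu$ and let $n\to\infty$. Constants, and the powers of $\log n$ hidden in $\tilde O$, may depend on $\Delta$ and $\mu$. All $o(1)$ terms are uniform in the graph, the path and $T$. Logarithms are natural.

### A. Error Metrics and the Path-Constrained MLE

As in [1], an estimate $\hat{\mathbf p}=(\hat v_1,\dots,\hat v_T)$ need not be a path. Its *Hamming distance* from $\mathbf p^*$ counts the times with $\hat v_t\ne v_t^*$. Its *destination distance* is the number of hops between $\hat v_T$ and $v_T^*$.

The *sum signal* of a path $q$ on a time interval is $\sum_t y_t(q_t)$. The MLE $\hat{\mathbf p}^{\rm ML}$ is the path on $[1,T]$ with the largest sum signal. Ties have probability zero.

### B. Cost and Load

**Definition 2** (Probe algorithm). A *probe* of frame $t$ returns either one entry $y_t(v)$ exactly, or one bit $g(\mathbf y_t)$ for a measurable $g:\mathbb R^n\to\{0,1\}$. A *probe algorithm* makes finitely many probes, each chosen using all earlier answers and private randomness, and then produces its output. Let $\mathcal C_t$ be the number of probes of frame $t$. The *cost* is $\mathcal C=\sum_t\mathcal C_t$. The *load* is the maximum of $\mathcal C_t$ over all $t$ and all inputs.

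The cost is a lower bound on running time, even when each frame is preprocessed for free. Keeping $m$ super-node values or transform coefficients per frame, at $n^{o(1)}$ bits each, has load $mn^{o(1)}$. An algorithm that makes $r$ passes, carries $S$ bits from frame to frame, and reads its estimates off its memory can be simulated with load $rS$.

Our own algorithms only read entries. For them, a real number occupies one word, and the adjacency lists are read-only input.

## III. Staged Viterbi Decoding for Fast Path-Signal Localization

Assume $s=\mu^2/(2\log\Delta)>1$. Set
$$\rho=s-1,\qquad a=\frac\mu s,\qquad \delta=\frac1{\log n},\qquad b=\frac{\mu+\sqrt{2\log\Delta}}2,$$
$$c=\min\Big\{\frac{(\mu-b)^2}2,\ \frac{b^2}2-\log\Delta\Big\}>0,$$
$$w=\Big\lceil\frac{(s+2)\log n}{c}\Big\rceil,\qquad \ell=\Big\lceil\frac{3\log\log n}{c}\Big\rceil,\qquad L_0=\big\lceil(\log n)^{2/\rho}\big\rceil .$$

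### A. A List Recursion

The basic routine is a Viterbi recursion whose weights are capped above and discarded below. Define
$$\Lambda_t(v)=\Delta^{-1}\exp\big(a\,y_t(v)-a^2/2-\delta\big).$$

> **Algorithm 1: List Recursion**
>
> **INPUT:** A capacity $L\le n$, a time interval, and *seeds*. A seed is a pair $(t,v)$ with a weight $e_t(v)\in(0,1]$. Other pairs have $e_t(v)=0$.
>
> **INITIALIZE** $z\equiv0$.
>
> **FOR** each $t$ in the interval, set
> $$z_t(v)=F\Big(\Lambda_t(v)\max\big\{e_t(v),\ \max_{u\to v}z_{t-1}(u)\big\}\Big),$$
> where $F(x)=\min(x,1)$ for $x\ge1/L$, and $F(x)=0$ otherwise. Node $v$ is *listed* at time $t$ if $z_t(v)>0$. Abort if $U_t:=\sum_vz_t(v)>\log^4n$.

Only seeds and out-neighbors of listed nodes need to be read. The list has at most $L\log^4n$ nodes, so with at most $L$ seeds per frame a step takes time $\tilde O(L)$.

**Lemma 1** (False candidates). For large $n$, a run over at most $n^2$ frames aborts with probability at most $n^{-s}$ in each of two cases:

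(a) the seeds are independent of the noise and have total weight at most 1 in each frame;

(b) there are at most $w$ seeds, which may depend on the data in any way.

*Proof.* Consider the recursion without the abort rule. In case (a), condition on the seeds and on the past. The true node contributes at most 1 to $U_t$. The other nodes contribute independent terms in $[0,1]$. For these nodes $\mathbb E\Lambda_t(v)=e^{-\delta}/\Delta$, so their total mean is at most $e^{-\delta}U_{t-1}+1$.

For $X\in[0,1]$ we have $\mathbb Ee^{\delta X}\le\exp((e^\delta-1)\mathbb EX)$. Also $1-e^{-\delta}\le\delta(1-\delta/3)$ and $e^\delta-1\le2\delta$. Therefore
$$\mathbb E\big[e^{\delta U_t}\mid\text{past}\big]\le e^{3\delta}\big(e^{\delta U_{t-1}}\big)^{1-\delta/3}.$$
Jensen's inequality and induction give $\mathbb Ee^{\delta U_t}\le e^9$. Hence
$$\Pr(U_t>u)\le e^{9-u/\log n},\tag{1}$$
and (a) follows by a union bound.

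Since $F$ is nondecreasing, a run with several seeds is the pointwise maximum of the runs with one seed each. In case (b), an abort therefore implies that some single seed of weight 1 produces $U_t>(\log^4n)/w$. For a fixed seed and time, (1) bounds this probability by $e^{-\Omega(\log^2n)}$. There are only polynomially many seeds and times. ∎

Let $\xi_t=\log\Lambda_t(v_t^*)$. Call $t$ an *$L$-drop* if $\xi_j+\dots+\xi_t<-\log L$ for some $j\le t$.

**Lemma 2** (The true node). Let $1\le L\le n$.

(a) A fixed time is an $L$-drop with probability $O(L^{-\rho})$. For fixed $r$, the same bound holds for the event that $\xi_r+\dots+\xi_j<-\log L$ for some $j\ge r$.

(b) Suppose the true node is seeded at time $r$ with weight $z_0$, and $[r,t]$ contains no $L$-drop and no abort. If $z_0e^{\xi_r+\dots+\xi_j}\ge1/L$ for all $j\in[r,t]$, then the true node is listed throughout $[r,t]$.

*Proof.* We have $\mu=as$ and $\log\Delta=a^2s/2$. So the $\xi_t$ are i.i.d. $\mathcal N(\rho a^2/2-\delta,\,a^2)$, and $\mathbb Ee^{-\rho'\xi_t}=1$ for $\rho'=\rho-2\delta/a^2>0$. The maximal inequality for nonnegative martingales bounds both probabilities in (a) by $L^{-\rho'}\le e^{2/a^2}L^{-\rho}$.

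For (b), induction on $j$ shows that $z_j(v_j^*)$ is at least the minimum of $1$, of $z_0e^{\xi_r+\dots+\xi_j}$, and of $e^{\xi_i+\dots+\xi_j}$ over $r<i\le j$. All of these are at least $1/L$. ∎

### B. Reading Out the MLE

Whenever a node is listed at time $r$, in any run, we also read the nodes of frame $r+j$ that it reaches in $j$ steps, for $0\le j\le\ell$. Let $\mathcal R$ be the set of these (time, node) pairs. Put $J_t=[t-w,t+w]\cap[1,T]$.

Among the paths on $J_t$ that lie in $\mathcal R$, find the one with the largest sum signal by Viterbi decoding. Let $\hat v_t$ be its position at time $t$, or any node if there is no such path. Since $\Delta^\ell$ and $w$ are polylogarithmic, this readout multiplies time, load and memory by $\tilde O(1)$.

**Lemma 3** (Readout). For $t>w$, the probability that the true node is listed throughout $J_t$ and yet $\hat v_t\ne\hat v_t^{\rm ML}$ is $o(1)$. Moreover, $\Pr(\hat v_t^{\rm ML}=v_t^*)\ge c_1-o(1)$ for a constant $c_1>0$.

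*Proof.* See Supplementary Section VI. ∎

### C. Analysis of the Computational Complexity

Divide $[1,T]$ into blocks $I_1,I_2,\dots$ of length $w$, the last of length between $w$ and $2w$. A *witness* for a block $I$ is a path on $I$ with sum signal at least $b|I|$. We round the parameter $m$ down to the form $2^jL_0$.

> **Algorithm 2: Staged Viterbi Decoding**
>
> **FOR** stages $i=1,2,\dots$
>
> - *Tracking.* If stage $i-1$ returned a witness, try $L=L_0,2L_0,4L_0,\dots,m$ in turn. Run Algorithm 1 with capacity $L$ on $I_{i-1}\cup I_i$, using the nodes of the witness as seeds of weight 1. Find the best path on $I_i$ through the listed nodes. If it is a witness, return it and end the stage.
> - *Searching.* Otherwise, run Algorithm 1 with capacity $m$ on $I_i$. The seeds are $m/L_0$ distinct random nodes in the first frame, each of weight $L_0/m$. Return the best path through the listed nodes if it is a witness.
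>
> **OUTPUT:** The readout of Section III-B.

**Theorem 1** (Achievability). There is a constant $D=D(\Delta,\mu)$ such that the following holds for every graph and every path. If
$$\big(n/T+n^{1/s}\big)\log^Dn\le m\le n,\tag{2}$$
then Algorithm 2 has load and memory $\tilde O(m)$, and expected running time
$$\tilde O\big(n+T+Tn/m^{s-1}\big).$$
For some $t_0=o(T)$,
$$\max_{t_0\le t\le T}\Pr\big(\hat v_t\ne\hat v_t^{\rm ML}\big)=o(1).\tag{3}$$

Thus the expected Hamming distance exceeds that of the MLE by $o(T)$, and the two destinations coincide with probability $1-o(1)$. Taking $m=n$ gives time $\tilde O(n+Tn^{\max(2-s,0)})$. If the range (2) is empty, then $T=\tilde O(1)$ and ordinary Viterbi decoding already takes time $\tilde O(n)$.

*Proof.* Each frame is touched by $O(\log n)$ runs of capacity at most $m$, and only the last $O(w)$ frames are ever needed. This gives the load and memory bounds.

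Call a block *regular* if the true path is a witness for it and every witness for it meets the true path. By Gaussian tail bounds, a block of length $k\ge w$ is irregular with probability at most
$$e^{-k(\mu-b)^2/2}+n\Delta^ke^{-kb^2/2}\le(n+1)e^{-cw}\le n^{-s}.$$

*Tracking stages.* Suppose $I_{i-1}$ and $I_i$ are regular and contain no $L$-drop, and the run of capacity $L$ does not abort. The old witness meets the true path, so the true node is seeded with weight 1. By Lemma 2(b) it is listed throughout $I_i$, and a witness is found. By Lemmas 1(b) and 2(a), and since $L\le n$,
$$\Pr\big(\text{stage $i$ tries capacity $L$ and does not both list the true path on $I_i$ and find a witness}\big)=O(wL^{-\rho}).\tag{4}$$

*Searching stages.* The true node is seeded with probability $m/(L_0n)$. Independently of the seeds, with probability $1-o(1)$ the block is regular and has no $L_0$-drop, because $wL_0^{-\rho}\to0$. Given the seeds, an abort has probability at most $n^{-s}$. In the absence of $L_0$-drops, Lemma 2(b) applies with $L=m$ and $z_0=L_0/m$. So, whatever happened in earlier stages, the search finds a witness with probability at least $\theta=m/(2L_0n)$.

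Let $u_i$ be the probability that stage $i$ returns no witness, with $u_0=1$. Then $u_i\le(1-\theta)u_{i-1}+O(wm^{-\rho})$, and so
$$u_i\le(1-\theta)^i+\tilde O(n/m^s).\tag{5}$$

A run of capacity $L$ takes time $\tilde O(L)$. In a tracking stage, capacity $2L$ is tried only if capacity $L$ failed. By (4) and (5), the expected time of stage $i$ is
$$\tilde O\Big(1+\sum_{L\le m}L^{1-\rho}+mu_{i-1}\Big)=\tilde O\big(1+m(1-\theta)^{i-1}+nm^{-\rho}\big),$$
where $L$ ranges over the capacities and we used $m\le n$. Summing over $i$ gives the running time, since $m/\theta=\tilde O(n)$.

Finally, let $t_0=w(5+\theta^{-1}\log n)$. If $D$ is large, (2) gives $t_0=o(T)$ and makes the last term in (5) $o(1)$. For $t\ge t_0$, the window $J_t$ meets at most three blocks $I_i$, each with $u_{i-1}=o(1)$. By (4) with $L=L_0$, the true node is listed throughout $J_t$ with probability $1-o(1)$. Lemma 3 gives (3). ∎

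Algorithm 2 rereads recent frames. This can be avoided if $\tilde O(m)$ time is spent on every frame.

**Theorem 2** (One pass). Under (2), there is an algorithm that sees each frame once, has load, memory and time per frame $\tilde O(m)$, outputs $\hat v_t$ by time $t+w$, and satisfies (3).

*Proof.* Run Algorithm 1 with capacity $m$ on $[1,T]$. In every frame use $m/L_0$ fresh random seeds of weight $L_0/m$. Empty the list instead of aborting. This only lowers the mass carried forward, so (1) remains valid. The readout needs only the last $2w+1$ frames of $\mathcal R$.

Let $\tau=\lceil(L_0n/m)\log n\rceil$, which is $o(T)$, and let $t>\tau+w$. With probability at least $1-1/n$, the true node is seeded at some time in $[t-w-\tau,t-w)$. The first such time $r$ is independent of the noise. By (1) and Lemma 2, the true node then stays listed from $r$ to the end of $J_t$, except with probability
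$$O\big(L_0^{-\rho}+(\tau+w)m^{-\rho}+n^{-s}\big)=o(1).$$
Lemma 3 completes the proof. ∎

## IV. A Lower Bound for All Algorithms

We now draw the path at random. A lower bound on the average error then holds for the worst path as well.

**Definition 3** (Mixing motion). Let $(X_t)_{t\in\mathbb Z}$ be a Markov chain on $N$ states, with a doubly stochastic matrix $P$ and uniform marginals. Let $\phi$ map the states to $\mathcal V$, with exactly $d=N/n\le\Delta$ states over each node, so that $v_t^*=\phi(X_t)$ is a path. Write $P_\infty$ for the matrix with all entries $1/N$. The motion is *$\kappa$-mixing* if, for constants $\kappa>0$ and $C_0$ independent of $n$,
$$\|P^k-P_\infty\|_{2\to2}^2\le C_0e^{-\kappa k}\qquad\text{for all }k\ge0.\tag{6}$$

In this section constants may also depend on $\kappa$, $C_0$ and $\epsilon$. The time reversal of the motion also satisfies (6). Moreover, there is $k_0=O(\log n)$ such that
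$$\frac1{2N}\le P^k(x,x')\le\frac2N\qquad\text{for all }k\ge k_0.\tag{7}$$
Put $\bar s=\mu^2/(2\kappa)$. We extend the observations to times outside $[1,T]$, where they are never probed.

**Theorem 3** (Converse). Let the motion be $\kappa$-mixing with $\bar s>1$, fix $\epsilon\in(0,1)$, and let $1\le m\le n$. Consider a probe algorithm with load at most $m$ and
$$\mathbb E\,\mathcal C\le n^{-\epsilon}\big(n+Tn/m^{\bar s-1}\big).\tag{8}$$
Suppose it outputs, for each $t$, a set $A_t$ of at most $n^{1-\epsilon}$ nodes. Then
$$\frac1T\sum_{t=1}^T\Pr(v_t^*\in A_t)\to0 .$$
When $m=n$, the assumption on the load may be dropped.

In particular, the expected Hamming distance is $(1-o(1))T$. The idea is that the noise occasionally hides the agent among somewhat more than $m$ candidates. Too few of them can be examined before they spread over the graph. Between two such events the agent must be found afresh, which takes about $n$ probes. Two lemmas make this precise.

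**Lemma 4** (Probing). Consider at most $n^{O(1)}$ frames whose true nodes $V_r$ are random and independent of the noise, with $\Pr(V_r=v)\le\alpha_r$ for all $v$. The $V_r$ may be dependent. Run a deterministic probe algorithm of bounded cost, and let $\mathbb E_0$ denote expectation when the frames are pure noise. The total variation distance between the law of the answers given $(V_r)$ and their law under pure noise has expectation at most
$$n^{o(1)}\Big(\sum_r\alpha_r\,\mathbb E_0\,\mathcal C_r\Big)^{1/2}+\frac1n .$$

**Lemma 5** (Fades). Let $\bar s>1$, and fix $\beta\in(0,1)$ and $\eta>0$. For large $n$ there are $k=O(\log n)$ and an event, called a *fade*, that depends on $X_0$, $X_k$, the frames $1,\dots,k$ and an independent coin, such that:

(a) $\Pr(\text{fade}\mid X_0=x)\ge n^{-\beta(\bar s-1)-\eta}$ for every $x$;

(b) given $X_0$, the frames $1,\dots,k$ and the fade, each value of $X_k$ has probability at most $n^{-\beta}$.

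The proofs are in Supplementary Sections VII and VIII.

*Proof of Theorem 3.* Let $\eta=1/\lceil8\bar s/\epsilon\rceil$. Let $\beta$ be the least multiple of $\eta$ with $n^\beta\ge mn^\eta$, or $1-\eta$ if that is smaller. Then $n^\beta\le mn^{2\eta}$. As $\beta$ ranges over a finite set, Lemma 5 applies uniformly. Set
$$\tau=\big\lceil n^{\beta(\bar s-1)+2\eta}\big\rceil,\qquad K=n^{1-2\eta}.$$
Let $\mathcal C^{(t)}$ count the probes of frames in $[t-\tau,t+\tau]$. We will show that, uniformly in $t$,
$$\Pr(v_t^*\in A_t)\le\Pr\big(\mathcal C^{(t)}>K\big)+o(1).\tag{9}$$
This suffices. Indeed $2\tau+1\le5m^{\bar s-1}n^{2\eta\bar s}$, so (8) gives
$$\frac1T\sum_t\mathbb E\,\mathcal C^{(t)}\le\min\Big\{1,\frac{2\tau+1}T\Big\}\,\mathbb E\,\mathcal C\le6n^{1-3\epsilon/4}.\tag{10}$$
Since $K\ge n^{1-\epsilon/4}$, Markov's inequality finishes the proof.

To prove (9), fix $t$. Modify the algorithm to stop, with $A_t=\emptyset$, just before $\mathcal C^{(t)}$ would exceed $K$. We must show that the modified algorithm has $\Pr(v_t^*\in A_t)=o(1)$.

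*Step 1: two fades.* Starting at $t-\tau$, scan consecutive windows of length $k$ to the right, staying at or before $t-k_0$. Let $t_-$ be the end of the first window that fades. In the same way, scan to the left from $t+\tau$ with the reversed chain, and obtain $t_+\ge t+k_0$. By Lemma 5(a) and the Markov property, each scan fails with probability at most $\exp(-n^{\eta-o(1)})$.

Assume that both scans succeed. Let $\mathcal H$ consist of $t_-$, $t_+$, all frames outside the open interval $(t_-,t_+)$, and the algorithm's private randomness.

*Step 2: the position between the fades.* Let $\pi$ be the law of $X_{t_-}$ given $t_-$ and the frames up to $t_-$. Define $\pi'$ symmetrically at $t_+$. By Lemma 5(b), all atoms of $\pi$ and $\pi'$ are at most $n^{-\beta}$.

Fix values of $t_\pm$. Given the chain on $[t_-,t_+]$, the left data and the right data are independent. Their likelihoods depend only on $X_{t_-}$ and $X_{t_+}$, respectively. Because the marginals are uniform, these likelihoods are proportional to $\pi$ and $\pi'$. So, given $\mathcal H$, the chain on $[t_-,t_+]$ has law proportional to
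$$\pi(x_{t_-})\prod_{r=t_-}^{t_+-1}P(x_r,x_{r+1})\;\pi'(x_{t_+}),$$
and the noise in $(t_-,t_+)$ is independent of it. By (7), the normalizing constant is at least $1/(2N)$. Hence
$$\Pr(X_r=x\mid\mathcal H)\le2N\,(\pi P^{r-t_-})(x)\,(P^{t_+-r}\pi')(x).$$
Each of the last two factors is at most $n^{-\beta}$, because $P$ is doubly stochastic. Each is at most $2/N$ when its exponent is at least $k_0$, and at least one exponent is. Therefore $\Pr(v_r^*=v\mid\mathcal H)\le\alpha_r$, where
$$\alpha_r=\begin{cases}8/n,&t_-+k_0\le r\le t_+-k_0,\\ 4dn^{-\beta},&\text{for the other }r\in(t_-,t_+).\end{cases}$$

*Step 3: the probes reveal almost nothing.* Given $\mathcal H$, the modified algorithm is a deterministic probe algorithm on the frames in $(t_-,t_+)$. On every input,
$$\sum_r\alpha_r\mathcal C_r\le\frac{8K}n+4dn^{-\beta}\min\{K,\,2k_0m\}\le n^{-\eta+o(1)}.$$
Here we use the bound $K$ if $\beta=1-\eta$, and the bound $2k_0m$ otherwise. In particular the load is not used when $m=n$.

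By Lemma 4, removing the signal from these frames changes the success probability by $o(1)$. After the removal, $A_t$ is independent of $v_t^*$ given $\mathcal H$. It then contains $v_t^*$ with probability at most $\alpha_tn^{1-\epsilon}=8n^{-\epsilon}$. This proves (9). ∎

**Corollary 1** (Load and memory). In the setting of Theorem 3, suppose only that the load satisfies $m\le n^{-\epsilon}(n/T+n^{1/\bar s})$. Then $\Pr(v_t^*\in A_t)\to0$ uniformly in $t$. In particular, the destination distance is $\Omega(\log n)$ with probability $1-o(1)$.

*Proof.* For large $n$, the number $mT$ is at most the right side of (8) with $\epsilon/2$ in place of $\epsilon$. Also $\mathcal C^{(t)}\le m\min\{T,2\tau+1\}$. So the bound in (10), with $\epsilon/2$, holds for each $t$ separately, and (9) applies. For the last claim, take $A_T$ to be a ball of radius $\Omega(\log n)$ around $\hat v_T$ with at most $n^{1-\epsilon}$ nodes. ∎

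Call an algorithm *frame-wise* if its probes of each frame depend only on that frame and on its private randomness. The multiscale decoder of [1] is frame-wise, since it uses only the maximum and the maximizer in each cluster.

**Theorem 4** (Fixed coarsening). Let the motion be $\kappa$-mixing, and fix any $\mu>0$ and $\epsilon\in(0,1)$. Suppose a frame-wise algorithm has load at most $n^{1-\epsilon}$ and outputs sets $A_t$ of at most $n^{1-\epsilon}$ nodes. Then $\Pr(v_t^*\in A_t)\to0$ uniformly in $t$.

*Proof.* Fix the private randomness. Apply Lemma 4, with $\alpha_r=1/n$, to the frames strictly between $t-k_0$ and $t+k_0$. Removing their signal changes the joint law of the chain and their answers by $o(1)$. Given the chain, the answers from the other frames are independent of these and are unaffected.

After the removal, the answers depend on the chain only through its states outside that interval. By (7), $\Pr(v_t^*=v\mid X_{t-k_0},X_{t+k_0})\le8/n$. So the success probability is at most $8n^{-\epsilon}+o(1)$. ∎

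## V. A Case Study on Ramanujan Graphs

Let $H$ be a $q$-regular graph, $q\ge3$, whose adjacency eigenvalues other than the largest have modulus at most $\lambda<q$. The *nonbacktracking walk* moves from an arc $(u,v)$ to a uniformly chosen arc $(v,v')$ with $v'\ne u$. Its transition matrix $P$ is doubly stochastic.

Lubetzky and Peres [16, Proposition 3.1] show that $(q-1)P$ is unitarily similar to a block-diagonal matrix with the following blocks:

- the scalar $q-1$;
- scalars $\pm1$;
- for each remaining eigenvalue $\lambda_i$, an upper triangular $2\times2$ block. Its diagonal entries are the roots of $x^2-\lambda_ix+q-1$, and its off-diagonal entry has modulus less than $2(q-1)$.

Let $\vartheta<q-1$ be the largest modulus of a root of $x^2-\lambda x+q-1$. Taking powers of the blocks gives
$$\|P^k-P_\infty\|_{2\to2}\le\big(1+2k(q-1)\big)\Big(\frac{\vartheta}{q-1}\Big)^k .$$
Thus (6) holds for every $\kappa<2\log((q-1)/\vartheta)$.

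Call a family *nearly Ramanujan* if $\lambda\le2\sqrt{q-1}+o(1)$. Random $q$-regular graphs have this property with high probability [17]. For such a family $\vartheta\to\sqrt{q-1}$, so every $\kappa<\log(q-1)$ is admissible.

**Corollary 2.** Let $s>1$.

(a) Let $H$ be nearly Ramanujan of degree $\Delta+1$. Let $\mathcal G$ be the directed graph of nonbacktracking steps on the arcs of $H$, which has in-degree and out-degree $\Delta$. Then Theorem 3 and Corollary 1 hold with $\bar s=s$. Consequently, all four entries of the table in Section I are tight up to $n^{o(1)}$.

(b) If $\mathcal G$ is undirected and nearly Ramanujan of degree $\Delta\ge3$, they hold with $\bar s=\mu^2/(2\log(\Delta-1))$.

(c) If $\mathcal G$ is any undirected $\Delta$-regular graph with $\lambda$ bounded away from $\Delta$, they hold for some finite $\bar s$. So polynomial load is necessary at every fixed SNR.

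*Proof.* Use the nonbacktracking walk. In (a), $\phi$ is the identity. In (b) and (c), $\phi$ sends an arc to its head. In (a) and (b), choose $\kappa$ so close to $\log(q-1)$ that $\bar s$ is within $\epsilon/2$ of the stated value, and apply the results with $\epsilon/2$.

The upper bounds in the table are Theorems 1 and 2, and reading all the data for the last row. The term $T$ in the running time is needed to write the output. The lower bound in the last row is Theorem 4. ∎

**Remark 1.** The transition is abrupt. With resources above the bounds, the estimate equals the MLE with probability $1-o(1)$, and is exactly right with probability bounded away from zero (Lemma 3). With polynomially fewer resources, it is typically $\Omega(\log n)$ hops away.

**Remark 2.** We have not closed the gap between $\log\Delta$ and $\log(\Delta-1)$ for undirected graphs of fixed degree. It is about $0.2$ dB at $\Delta=10$. The lower bounds use expansion and make no claim about lattices or geometric graphs. Graphs with hubs of unbounded degree are not covered, and the logarithmic factors are not optimized.

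## VI. Supplementary: Proof of Lemma 3

A *detour* on $[i,j]$ is a path $q$ with $q_r\ne v_r^*$ throughout $[i,j]$. It is *anchored* if $(v_{i-1}^*,q_i)$ or $(q_j,v_{j+1}^*)$ is an arc. It is *competitive* if its sum signal is at least that of the true path on $[i,j]$.

An interval of length $k$ carries at most $2\Delta^k$ anchored detours, and at most $n\Delta^k$ detours in all. Compare both sum signals with $kb$. A competitive anchored detour on the interval exists with probability at most
$$e^{-k(\mu-b)^2/2}+2\Delta^ke^{-kb^2/2}\le3e^{-ck}.$$
Without anchoring the bound is $(n+1)e^{-ck}$. Hence, with probability $1-o(1)$:

(i) there is no competitive detour on all of $J_t$ or on all of $[1,T]$;

(ii) no competitive anchored detour longer than $\ell$ meets $J_t$.

For (ii), the failure probability is at most $(2w+1)\sum_{k>\ell}3ke^{-ck}=o(1)$.

Call a time *clean* if no competitive anchored detour of length at most $\ell$ covers it. A given detour is not competitive with probability at least $1/2$. That event is increasing in the observations on the true path and decreasing in all the others. By Harris's inequality [18], such events are positively correlated. So each time is clean with probability at least
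$$c_1=\prod_{k\ge1}\max\big\{1-3e^{-ck},\,2^{-2\Delta^k}\big\}^k>0 .$$
Cleanness at times more than $2\ell$ apart is independent, and $w/\ell\to\infty$. Thus, with probability $1-o(1)$:

(iii) there is a clean time $r\in[t-w,t)$ and, if $t+w\le T$, a clean time $r'\in(t,t+w]$.

Assume (i)–(iii), and suppose the true node is listed throughout $J_t$. Let $q$ be the best path on $J_t$ inside $\mathcal R$.

Take a maximal interval on which $q$, or the MLE, differs from the true path. On it, that path is a competitive detour, since otherwise substituting the true segment would improve it. By (i), the detour is anchored. By (ii), it has length at most $\ell$ if it meets $J_t$.

It follows that both paths pass through the true node at the clean times $r$ and $r'$. Between them, every detour of the MLE leaves from a listed node and has length at most $\ell$, so it lies in $\mathcal R$. The MLE segment is the best of all paths from $(r,v_r^*)$ to $(r',v_{r'}^*)$, and $q$ uses the best such path in $\mathcal R$. Hence the two segments coincide, and $\hat v_t=\hat v_t^{\rm ML}$. If $t+w>T$, use the same argument on $[r,T]$ with a free right end.

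Finally, under (i) and (ii) the MLE is correct at time $t$ whenever $t$ is clean. This gives the second claim. ∎

## VII. Supplementary: Proof of Lemma 4

Let there be at most $n^{D'}$ frames. We may assume that no entry is read twice. Write $\Pi$ for the sequence of answers.

*Structure of the answers.* For each frame $r$, the sequence $\Pi$ determines a set $E_r$ of entries that were read, their values, and the set $S_r$ of values of the remaining entries that are consistent with the returned bits. An input produces $\Pi$ exactly when each of its frames is consistent with $\Pi$. So, under pure noise and given $\Pi$, the frames are independent, and the unread part of frame $r$ is a standard Gaussian vector conditioned on $S_r$.

Let $\gamma_r$ be the Gaussian measure of $S_r$, and let $b_r$ be the number of bits returned by frame $r$. Under pure noise, the density of $\Pi$ is the product of the $\gamma_r$ and of the Gaussian densities of the entries read. Replacing one factor $\gamma_r$ by $2^{-b_r}$ describes the experiment in which the bit probes of frame $r$ are answered by fair coins. Hence $\mathbb E_0[2^{-b_r}/\gamma_r]\le1$, and Jensen's inequality gives
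$$\mathbb E_0\log(1/\gamma_r)\le\mathbb E_0b_r.\tag{11}$$

*Truncation.* Let $x_0=\sqrt{2(D'+1)\log n}$. Condition each observation at a true node to be at most $\mu+x_0$. This changes the law of the data by at most $1/n$ in total variation. The likelihood ratio $W$ of one truncated observation against $\mathcal N(0,1)$ has $\mathbb E_0W=1$ and
$$0\le W\le B:=2e^{\mu^2/2+\mu x_0}=n^{o(1)}.$$

*One frame.* Put $R_r(v)=\mathbb E_0[W(y_r(v))\mid\Pi]$. Given $\Pi$, the unread part of frame $r$ has relative entropy $\log(1/\gamma_r)$ with respect to the product Gaussian law. This is at least the sum of the relative entropies of its coordinates. Pinsker's inequality therefore gives
$$\sum_v\big(R_r(v)-1\big)^2\le B^2|E_r|+\frac{B^2}2\log\frac1{\gamma_r}.$$
By (11),
$$\sum_v\mathbb E_0\big(R_r(v)-1\big)^2\le B^2\,\mathbb E_0\,\mathcal C_r.\tag{12}$$

*All frames.* Fix values $(v_r)$ of the true nodes and write $R_r=R_r(v_r)$. By conditional independence, the likelihood ratio of $\Pi$ is $\prod_rR_r$. For the same reason, $\mathbb E_0[R_rR_{r'}]=1$ when $r\ne r'$. Define
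$$\Sigma_1=\sum_r(R_r-1),\qquad\Sigma_2=\sum_r(R_r-1)^2,\qquad\chi=\mathbb E_0\Sigma_2=\mathbb E_0\Sigma_1^2 .$$
If $\Sigma_2\le1/4$, then $\log(1+x)\ge x-x^2$ applies to each factor, and $\prod_rR_r\ge1+\Sigma_1-\Sigma_2$. So the total variation distance is
$$\mathbb E_0\Big(1-\prod_rR_r\Big)_+\le\mathbb E_0|\Sigma_1|+\mathbb E_0\Sigma_2+\Pr\nolimits_0(\Sigma_2>1/4)\le\sqrt\chi+5\chi .$$
It is also at most 1, hence at most $6\sqrt\chi$. By (12), the average of $\chi$ over $(V_r)$ is at most $B^2\sum_r\alpha_r\mathbb E_0\mathcal C_r$. Jensen's inequality completes the proof. ∎

## VIII. Supplementary: Proof of Lemma 5

Fix $X_0=x$. Let $Q$ be the law of the model with the smaller amplitude $\bar a=\mu/\bar s$. Put $g=\kappa-\bar a^2/2$. Direct computation gives
$$g=\kappa(\bar s-1)/\bar s>0,\qquad(\mu-\bar a)^2/2=(\bar s-1)g.\tag{13}$$
Choose $\nu>0$ with $\beta+2\nu\kappa<1$ and $\nu g(\bar s-1)<\eta$. Let $j_0$ be the least integer with $j_0\nu g>\beta$, and set
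$$h=\lfloor\nu\log n\rfloor,\qquad k=j_0h,\qquad\zeta=\frac1{12j_0},\qquad M=\lceil n^\beta\rceil .$$

*Step 1: under $Q$, short lists miss the state.* Let $A$ be a set of at most $M'\le M$ states, computed from the first $(j+1)h$ frames. We construct a set $A''$, computed from the first $jh$ frames, such that
$$|A''|\le M'n^{-\nu g+o(1)},\qquad Q\big(X_{(j+1)h}\in A\big)\le Q\big(X_{jh}\in A''\big)+3\zeta.\tag{14}$$

Condition on the first $jh$ frames. Given the chain, the next $h$ frames have a likelihood ratio $\Gamma$ against pure noise. Under $Q$ we have $\log\Gamma\sim\mathcal N(h\bar a^2/2,\,h\bar a^2)$. By Chebyshev's inequality, $Q(\Gamma>\Gamma_0)\le\zeta$, where
$$\Gamma_0=\exp\big(h\bar a^2/2+\bar a\sqrt{h/\zeta}\big)=n^{\nu\bar a^2/2+o(1)} .$$

Let $f(x')$ be the probability that $x'\in A$ when those $h$ frames are pure noise. Then $\sum_{x'}f(x')\le M'$. So the set $A'=\{f>\zeta/\Gamma_0\}$ has at most $M'\Gamma_0/\zeta$ elements. Given the chain, the event $\{X_{(j+1)h}\in A,\ \Gamma\le\Gamma_0\}$ has probability at most $\Gamma_0f(X_{(j+1)h})$. Therefore
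$$Q\big(X_{(j+1)h}\in A\big)\le Q\big(X_{(j+1)h}\in A'\big)+2\zeta .$$

Now let $A''=\{P^h\mathbb 1_{A'}>\zeta\}$. The set $A'$ depends only on the first $jh$ frames, so the Markov property gives $Q(X_{(j+1)h}\in A')\le Q(X_{jh}\in A'')+\zeta$. By (6),
$$|A''|\le\zeta^{-2}\|P^h\mathbb 1_{A'}\|_2^2\le\zeta^{-2}|A'|\Big(\frac{|A'|}N+C_0e^{-\kappa h}\Big).$$
The choice of $\nu$ ensures that $|A'|/N\le e^{-\kappa h}$ for large $n$. This proves (14).

Apply (14) $j_0$ times. The final set has at most $Mn^{-j_0\nu g+o(1)}<1$ elements, so it is empty. Hence every set $A$ of at most $M$ states computed from frames $1,\dots,k$ satisfies $Q(X_k\in A)\le3j_0\zeta=1/4$.

*Step 2: change of measure.* Let $\Sigma$ be the sum signal of the true path on $[1,k]$. The event $\{X_k\notin A,\ \Sigma\ge k\bar a-2\sqrt k\}$ has $Q$-probability at least $1/2$. On this event,
$$\frac{d\Pr}{dQ}=e^{(\mu-\bar a)\Sigma-k(\mu^2-\bar a^2)/2}\ge e^{-k(\mu-\bar a)^2/2-2\mu\sqrt k}.$$
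We have $kg\le(\beta+\nu g)\log n$. So (13) and the choice of $\nu$ give, for large $n$,
$$\Pr(X_k\notin A)\ge n^{-\beta(\bar s-1)-\eta}.\tag{15}$$

*Step 3: the fade.* Let $\pi$ be the posterior law of $X_k$ given $X_0$ and the frames, under the true amplitude $\mu$. Let $\pi_{(M)}$ be its $M$-th largest atom. Using the coin, declare a fade with probability $\min\{1,\pi_{(M)}/\pi(X_k)\}$.

Given $X_0$ and the frames, a fade has probability
$$Z=\sum_{x'}\min\{\pi(x'),\pi_{(M)}\}.$$
This is at least the posterior mass outside the $M$ largest atoms. Applying (15) to the set of those atoms gives (a).

Given also the fade, $X_k$ has law $\min\{\pi,\pi_{(M)}\}/Z$. Since $Z\ge M\pi_{(M)}$, every atom of this law is at most $1/M\le n^{-\beta}$. This gives (b). ∎
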